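# A Tight Lower Bound for Explaining Norm-Bounded Neural Networks by Deterministic Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rate-distortion explanations were introduced together with a heuristic that propagates a Gaussian approximation through the network. We show that no deterministic refinement of this heuristic has a useful worst-case guarantee unless it propagates as much data as the network has weights, up to a constant factor. We consider ReLU networks with $d$ inputs, width $6d$ and depth $13\le L\le\exp(d^{1/20})$, for large $d$ and reference distributions such as a uniform or isotropic Gaussian one. A deterministic method that moves at most $Ld^2/20000$ bits, or continuously computed real numbers, across the middle layer gives the same answer for two such classifiers. For the first, the empty explanation has almost no distortion. For the second, every soft mask of mass up to $(1-o(1))d$ has almost maximal distortion. For real numbers the bound is tight up to the constant. It holds even if the product of the spectral norms of the layers is $O(\log^6(dL)/\sqrt d)$, whereas the problem is trivial once this product is $o(1/\sqrt d)$.

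## 1 Introduction

Macdonald, Wäldchen, Hauch and Kutyniok [1] explain a classifier decision by a small set of features that preserves the score when all other features are replaced by noise. They prove that the smallest such set is NP-hard to approximate within a factor $d^{1-\alpha}$, see also [2, 3]. They therefore relax sets to soft masks and estimate the distortion by assumed density filtering (ADF), which passes a mean and a diagonal or low-rank covariance from layer to layer.

There are many ways in which one might improve this method. One can match the full covariance exactly [4], track higher cumulants [5], use mixtures or deterministic particles, or add backward sweeps as in expectation propagation [6]. One can also restrict the networks, and the natural restriction is a bound on the spectral norms, so that no layer amplifies earlier errors.

The known obstructions leave these options open. The closest is due to Macdonald and Wäldchen [7]. They show that a finite-parameter family of distributions cannot be *exactly* invariant under ReLU layers, unless the width is one, all supports are finite, or the parametrisation is not locally Lipschitz. This gives no lower bound on the error of an approximate filter. Kuang and Lin [4] give counterexamples to individual filters, and in the one for exact moment matching the error is made large by increasing a weight. In the other direction, cumulant propagation provably outperforms sampling on wide random networks of fixed depth with polynomial activations [5].

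We prove a lower bound that covers all of these deterministic methods at once. Section 2 describes them by the amount of data they move across the middle layer. In Section 3 we show that this amount must be proportional to the size of the network, for large $d$, width $6d$ and depth between $13$ and $\exp(d^{1/20})$. No complexity assumption is needed.

The main difficulty is the norm bound. Networks can store information in proportion to their size [8, 9], but we have to write it and read it back with layers that never increase distances. Moreover, the resulting signal has to be within a polylogarithmic factor of the norm of the input. Section 4 shows how little room is left in each parameter.

**Notation.** We write $[d]=\{1,\dots,d\}$, $\mathbf 1$ for a vector of ones, and $\odot$ for the component-wise product. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices, and $\preceq$ is the positive semi-definite order. The functions
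$$\varrho(z)=\max\{0,z\},\qquad \operatorname{clip}_\tau(z)=\max\{-\tau,\min\{\tau,z\}\},\qquad \operatorname{soft}_\tau(z)=z-\operatorname{clip}_\tau(z)$$
act component-wise. Logarithms are natural.

## 2 Propagation viewpoint

We use the relaxed problem of [1]. Given an input $\mathbf x$, a mask $\mathbf s\in[0,1]^d$ and noise $\mathbf n\sim\mathcal V$, the obfuscation and its distortion are
$$\mathbf y=\mathbf x\odot\mathbf s+\mathbf n\odot(\mathbf 1-\mathbf s),\qquad D(\mathbf s,\Phi)=\tfrac12\,\mathbb E\big[(\Phi(\mathbf x)-\Phi(\mathbf y))^2\big].$$
The aim is a mask with small distortion and small rate $\|\mathbf s\|_1$. Binary masks correspond to sets of features. If $\Phi$ takes values in $[0,1]$, then $0\le D\le\frac12$. As in the reduction of [1], we fix $\mathbf x=\mathbf 1$.

We call $\mathcal V$ *admissible* with constant $C_{\mathcal V}\ge2$ if the components $n_i$ are independent, symmetric about $\frac12$, have variance at most one, and satisfy
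$$\mathbb P\big(|n_i-\tfrac12|\le\zeta\big)\le C_{\mathcal V}\,\zeta\qquad\text{for all }\zeta>0.$$
Examples are the uniform distributions on $\{0,1\}^d$ and on $[0,1]^d$, and $\mathcal N(\frac12\mathbf 1,\sigma^2I)$ for fixed $0<\sigma\le1$.

Let $\mathcal F(d,L,K)$ be the set of networks
$$\Phi(\mathbf y)=W_L\,\varrho\big(\cdots\varrho(W_1\mathbf y+\mathbf b_1)\cdots\big)+b_L$$
with $d$ inputs, hidden layers of width $6d$, arbitrary biases, $\|W_\ell\|\le1$ for $\ell<L$, and $\|W_L\|\le K$. We identify a network with its parameters. By positive homogeneity of $\varrho$, any network of this shape whose spectral norms have product at most $K$ can be rescaled to lie in $\mathcal F(d,L,K)$. The first $\lfloor L/2\rfloor$ layers form the *front* and the others form the *back*.

**Definition 1.** A *scheme of cost $p$* on $\mathcal F(d,L,K)$ consists of two parties, one holding the front and one holding the back. They send $p$ messages, with the senders fixed in advance. Each message is a function of the sender's parameters and the earlier messages. A designated party then outputs an arbitrary function of its parameters and all messages.

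- In a *continuous* scheme each message is a real number and the message functions are continuous.
- In a *binary* scheme each message is a bit and the message functions are arbitrary.

These are versions of the communication models of Abelson [10] and Yao [11]. Both parties know $\mathcal V$ and $\mathbf x$, and their running time is unlimited.

Evaluating a mask by a filter with continuous update rules is a continuous scheme: the front sends the state of the filter and the activations of $\mathbf x$. The costs are as follows.

| State of the filter | Cost |
|---|---|
| mean and diagonal covariance [1] | $O(d)$ |
| mean and covariance factor of rank $r$ [1] | $O(rd)$ |
| $r$ deterministic particles | $O(rd)$ |
| mixture of $r$ Gaussians with full covariance | $O(rd^2)$ |
| moments or cumulants up to a fixed order $j$ | $O(d^j)$ |

A complete deterministic optimisation run in finite precision is a binary scheme, including its gradient computations and line searches. Its cost is, up to a factor of two, the total number of bits that cross the middle layer in either direction.

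## 3 Lower bound analysis

### 3.1 Main result

**Theorem 2.** *Let $\mathcal V$ be admissible. There are constants $C$ and $d_0$, depending only on $C_{\mathcal V}$, with the following property. Let $d\ge d_0$ and $13\le L\le\exp(d^{1/20})$, and set*
$$k=\log(dL),\qquad K=\frac{Ck^6}{\sqrt d}.$$
*Every continuous or binary scheme on $\mathcal F(d,L,K)$ of cost at most $Ld^2/20000$ has the same output on two networks $\Phi_+,\Phi_-\in\mathcal F(d,L,K)$ with values in $[0,1]$ such that $\Phi_\pm(\mathbf x)=1$,*
$$D(\mathbf 0,\Phi_+)\le d^{-1/4},$$
*and*
$$D(\mathbf s,\Phi_-)\ge\tfrac12-d^{-1/4}\quad\text{for all masks with }\ \|\mathbf s\|_1\le(1-k^{-6})\,d.$$

Suppose such a scheme always returns a mask of distortion at most $\epsilon<\frac12-d^{-1/4}$. Then for $\Phi_+$ it returns a mask of rate $(1-o(1))d$, although rate zero already gives vanishing distortion. The inapproximability theorem of [1] concerns all polynomial time algorithms. Theorem 2 concerns a different class of algorithms, but it is unconditional and applies to soft masks and to very small norms.

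The theorem also limits the estimation of means.

**Corollary 3.** *Let $\mathcal V,d,L,k,C$ be as in Theorem 2. Every continuous or binary scheme on $\mathcal F(d,L,1)$ of cost at most $Ld^2/20000$ that estimates $\mathbb E[\Phi(\mathbf n)]$ has error at least $\sqrt d/(3Ck^6)$ on some network.*

*Proof.* Dividing the last layer by $K$ maps $\mathcal F(d,L,K)$ to $\mathcal F(d,L,1)$, so Theorem 2 applies. Its bounds at $\mathbf s=\mathbf 0$ give $\mathbb E[\Phi_+(\mathbf n)]=1-o(1)$ and $\mathbb E[\Phi_-(\mathbf n)]=o(1)$. Hence $\Phi_+/K$ and $\Phi_-/K$ receive the same estimate, while their means differ by at least $2/(3K)$ if $d_0$ is large. ∎

The estimate $\Phi(\mathbb E[\mathbf n])$ has error at most $\sqrt d$ on this class. Up to the logarithmic factor, these schemes are therefore no better in the worst case than ignoring the noise. This happens at depth $13$ for the two filters of [1] when $r=o(d)$, at constant depth for full covariances, and at depth $O(d^{j-2})$ for moments of fixed order $j\ge2$.

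The proof of Theorem 2 has three steps. We first build a non-expansive network that measures the correlation between a table stored in its front and a table stored in its back. We then turn it into a classifier. Finally we show that a cheap scheme cannot tell equal tables from tables with low correlation. Throughout, $d$ is large, $k\le2d^{1/20}$, and implied constants depend only on $C_{\mathcal V}$.

### 3.2 Comparing two tables

Our building block is a gradient step for a convex potential, as in the Lipschitz layers of [12]. We need it as a plain ReLU network with no loss in the norms.

**Lemma 4.** *Let $A\in\mathbb R^{q\times n}$ with $\|A\|\le1$, and let $\tau,R>0$. The gate*
$$G(\mathbf h)=\mathbf h-A^\top\operatorname{soft}_\tau(A\mathbf h)$$
*is $1$-Lipschitz and fixes $\mathbf 0$. There are three ReLU layers of width at most $n+q$ and spectral norm one that map $\mathbf h+R\mathbf 1$ to $G(\mathbf h)+R\mathbf 1$ whenever $\|\mathbf h\|\le R$. Their parameters are continuous in $A$.*

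*Proof.* Let $B=(I-A^\top A)^{1/2}$ and $J=\binom AB$, so that $J^\top J=I$. Then $G(\mathbf h)=J^\top(\operatorname{clip}_\tau(A\mathbf h),B\mathbf h)$, which proves the first claim.

Let $\boldsymbol\tau$ consist of $q$ entries $\tau$ followed by $n$ entries $R$. For $\|\mathbf h\|\le R$, clipping $B\mathbf h$ at $R$ has no effect. Since $\operatorname{clip}_\tau(z)=\tau-\varrho(2\tau-\varrho(z+\tau))$, we obtain
$$G(\mathbf h)+R\mathbf 1=J^\top\big(\boldsymbol\tau-\varrho(2\boldsymbol\tau-\varrho(J\mathbf h+\boldsymbol\tau))\big)+R\mathbf 1 .$$
This vector is non-negative, so a third ReLU leaves it unchanged. The weight matrices are $J$, $-I$ and $-J^\top$, and the shift of the input is absorbed in the first bias. ∎

**Addresses.** For $m\ge2$ let $\mu$ be the power of two with $m\le\mu<2m$, and let $M=2^{m-1}/\mu$. We have $M=1$ for $m=2$, and $M$ at most doubles when $m$ increases by one. Choose the largest $m$ with $6M+7\le L$. Then $M\ge L/18$ and $m,\mu=O(k)$. Set
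$$T=\lfloor d/m\rfloor,\qquad d'=mT,\qquad q=\mu T .$$
Thus $d/2\le d'\le d$ and $d'\le q<2d$, and
$$Mq^2\ge Ld^2/72.\tag{1}$$

An *address* is a vector in $\{\pm1\}^m$ with first entry $1$. The addresses form a group of order $\mu M$ under $\odot$. Consider the first $m$ columns of the Sylvester–Hadamard matrix of order $\mu$. As $m>\mu/2$, they include the columns numbered $0,1,2,4,\dots,\mu/2$. The $\mu$ truncated rows are therefore distinct, and they form a subgroup.

Write the $M$ cosets of this subgroup as the rows of matrices $H_1,\dots,H_M\in\{\pm1\}^{\mu\times m}$. Each satisfies $H_\ell^\top H_\ell=\mu I$. Set
$$\kappa=\mu^{-1/2},\qquad \tau=(m-1)\kappa,\qquad \beta=\frac1{4\sqrt k},$$
and let $U_\ell\in\mathbb R^{q\times d'}$ be block diagonal with $T$ blocks $\kappa H_\ell$. Then $\|U_\ell\|=1$. The rows of $U_\ell$ are indexed by pairs $(t,\mathbf a)$, where $t\in[T]$ and $\mathbf a$ lies in the $\ell$-th coset.

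**Tables.** A *table* is a tuple $V=(V_1,\dots,V_M)$ of $q\times q$ matrices with $\|V_\ell\|\le1$. We index the rows of $V_\ell$ like those of $U_\ell$ and call them $\mathbf v_{t,\mathbf a}$. Each has norm at most one. For two tables let
$$\operatorname{corr}(V,V')=\frac1{Mq}\sum_{\ell=1}^M\operatorname{tr}(V_\ell^\top V'_\ell).$$

**The comparison function.** Given $\boldsymbol\omega\in[-1,1]^{d'}$, start from the state
$$(\mathbf u,\mathbf u',\mathbf r)=(\boldsymbol\omega,\boldsymbol\omega,\mathbf 0)\in\mathbb R^{d'}\times\mathbb R^{d'}\times\mathbb R^q .$$
For $\ell=1,\dots,M$ perform the update
$$\mathbf e=\operatorname{soft}_\tau(U_\ell\mathbf u-\beta V_\ell\mathbf r),\qquad \mathbf u\leftarrow\mathbf u-\tfrac12U_\ell^\top\mathbf e,\qquad \mathbf r\leftarrow\mathbf r+\tfrac\beta2V_\ell^\top\mathbf e.\tag{2}$$
Then perform the same $M$ updates with $\mathbf u',V'$ in place of $\mathbf u,V$. From the final state define
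$$f(\boldsymbol\omega)=\frac{4\mu}{\beta^2d'}\Big(\|\mathbf u'\|_1-\big(1-\tfrac{\kappa^2}2\big)d'\Big).$$

Update (2) is a gate with matrix $(U_\ell,\,0,\,-\beta V_\ell)/\sqrt2$ and threshold $\tau/\sqrt2$, and the primed updates are gates in the same way. By Lemma 4 the state always has norm at most $\sqrt{2d'}$, so $|f|=O(k^2)$. The Lipschitz constant of $f$ is at most
$$\frac{4\mu\sqrt{2d'}}{\beta^2d'}\le\Gamma:=\frac{C_1k^2}{\sqrt d}$$
for an absolute constant $C_1$.

The idea is that each block of a binary input activates exactly one row per pass. The first pass adds the selected rows of $V$ to the register $\mathbf r$. In the second pass, a block of $\mathbf u'$ shrinks less if its row of $V'$ agrees with the register. We have to show that the $T$ blocks, which share one register, do not disturb each other, whatever the tables are.

**Lemma 5.** *For $\boldsymbol\omega$ uniform on $\{\pm1\}^{d'}$, and uniformly over all tables $V,V'$,*
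$$\mathbb P\big(|f(\boldsymbol\omega)-\operatorname{corr}(V,V')|>\tfrac1{64}\big)=O(d^{-3/10}).$$

*Proof.* Write the $t$-th block of $\boldsymbol\omega$ as $\xi_t\mathbf a_t$, with a sign $\xi_t$ and an address $\mathbf a_t$. All signs and addresses are independent and uniform. Let $\ell(t)$ be the coset of $\mathbf a_t$, and abbreviate $\mathbf v_t=\mathbf v_{t,\mathbf a_t}$ and $\mathbf v'_t=\mathbf v'_{t,\mathbf a_t}$. For $\ell\in[M]$ set
$$Q_\ell=\sum_{t:\,\ell(t)=\ell}\mathbf v_t\mathbf v_t^\top,\qquad \mathbf g_\ell=\sum_{t:\,\ell(t)=\ell}\xi_t\mathbf v_t,$$
and define $Q_{M+\ell}$ and $\mathbf g_{M+\ell}$ in the same way from the $\mathbf v_t'$. Each sum runs over distinct rows of a matrix of norm at most one, so $0\preceq Q_j\preceq I$. With $\eta=\beta^2/2$, consider the linear recursion
$$\mathbf r_0=\mathbf 0,\qquad \mathbf r_j=(I-\eta Q_j)\,\mathbf r_{j-1}+\tfrac{\beta\kappa}2\,\mathbf g_j,\qquad j\in[2M].\tag{3}$$
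Let $\mathcal E$ be the event that $\beta|\langle\mathbf w,\mathbf r_{j-1}\rangle|<\kappa$ for every $j\in[2M]$ and every row $\mathbf w$ of the table matrix used in update $j$.

**Linearisation:** We show by induction that on $\mathcal E$ the register equals $\mathbf r_j$ after update $j$. We also show that block $t$ of $\mathbf u$ changes only in update $\ell(t)$, where it is multiplied by a number in $(0,1)$.

Two distinct addresses are neither equal nor opposite, so their inner product is at most $m-2$ in absolute value. Consider entry $(t,\mathbf a)$ of $U_\ell\mathbf u-\beta V_\ell\mathbf r$ in update $\ell$. If $\mathbf a\ne\mathbf a_t$, its absolute value is less than $(m-2)\kappa+\kappa=\tau$, so $e_{t,\mathbf a}=0$. If $\mathbf a=\mathbf a_t$, it equals $\xi_tm\kappa-\beta\langle\mathbf v_t,\mathbf r_{\ell-1}\rangle$, so
$$e_{t,\mathbf a_t}=\xi_t\kappa-\beta\langle\mathbf v_t,\mathbf r_{\ell-1}\rangle .$$
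Substituting into (2) gives (3), and block $t$ is multiplied by
$$1-\tfrac{\kappa^2}2+\tfrac{\beta\kappa}2\,\xi_t\langle\mathbf v_t,\mathbf r_{\ell-1}\rangle\ \in\ (1-\kappa^2,1).$$
The second pass is identical, with primes. Summing the resulting block norms of $\mathbf u'$ shows that on $\mathcal E$
$$f(\boldsymbol\omega)=\tilde f:=\frac2{\beta\kappa T}\sum_{t=1}^T\xi_t\,\langle\mathbf v'_t,\mathbf r_{M+\ell(t)-1}\rangle .$$

**Probability of $\mathcal E$:** Condition on the addresses, so that $\mathbf r_j$ is linear in the signs. Split it into the part driven by $\mathbf g_1,\dots,\mathbf g_M$ and the part driven by $\mathbf g_{M+1},\dots,\mathbf g_{2M}$. Each sign enters each part in only one update. The covariance $\Sigma_j$ of either part therefore satisfies
$$\Sigma_j\preceq(I-\eta Q_j)\,\Sigma_{j-1}\,(I-\eta Q_j)+\tfrac{\kappa^2}2\,\eta Q_j .$$
Since $(1-z)^2+z\le1$ on $[0,1]$, induction gives $\Sigma_j\preceq\frac{\kappa^2}2I$. Adding the two parts, for every $\mathbf w$ with $\|\mathbf w\|\le1$ that depends only on the addresses,
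$$\mathbb E\big[\langle\mathbf w,\mathbf r_j\rangle^2\,\big|\,\mathbf a_1,\dots,\mathbf a_T\big]\le2\kappa^2.\tag{4}$$
Hoeffding's inequality for sums of random signs and a union bound over $2Mq$ rows give
$$\mathbb P(\mathcal E^c)\le4Mq\,e^{-1/(4\beta^2)}\le8(dL)^{-3}.$$
By (4) we also have $\mathbb E[\tilde f^2]\le8/\beta^2$. Together with $|f|=O(k^2)$, the Cauchy–Schwarz inequality yields $|\mathbb E f-\mathbb E\tilde f|=o(1)$.

**Mean:** The sign $\xi_t$ enters $\mathbf r_{M+\ell(t)-1}$ only through $\mathbf g_{\ell(t)}$. Averaging over the signs gives
$$\mathbb E\tilde f=\frac1T\sum_t\mathbb E\langle\mathbf v_t',\Pi_t\mathbf v_t\rangle,\qquad \Pi_t=(I-\eta Q_{M+\ell(t)-1})\cdots(I-\eta Q_{\ell(t)+1}).$$
With $I$ in place of $\Pi_t$, this average is exactly $\operatorname{corr}(V,V')$. We bound the difference by a telescoping argument in the style of the non-commutative union bound [13].

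Fix $t$, let $\mathbf w_{\ell(t)}=\mathbf v_t$, and let $\mathbf w_j=(I-\eta Q_j)\mathbf w_{j-1}$ for $\ell(t)<j<M+\ell(t)$. Summing over these $j$,
$$|\langle\mathbf v'_t,\mathbf v_t-\Pi_t\mathbf v_t\rangle|=\Big|\eta\sum_j\langle\mathbf v_t',Q_j\mathbf w_{j-1}\rangle\Big|\le\Big(\eta\sum_j\langle\mathbf v_t',Q_j\mathbf v_t'\rangle\Big)^{1/2}\Big(\eta\sum_j\langle\mathbf w_{j-1},Q_j\mathbf w_{j-1}\rangle\Big)^{1/2}.$$
The last factor is at most one, because $\eta\langle\mathbf w_{j-1},Q_j\mathbf w_{j-1}\rangle\le\|\mathbf w_{j-1}\|^2-\|\mathbf w_j\|^2$. None of these $Q_j$ contains a term from block $t$, so
$$\sum_j\langle\mathbf v_t',Q_j\mathbf v_t'\rangle\le\sum_{i\ne t}\big(\langle\mathbf v_t',\mathbf v_i\rangle^2+\langle\mathbf v_t',\mathbf v_i'\rangle^2\big).$$
Given $\mathbf a_t$, the right-hand side has expectation at most
$$\frac1{\mu M}\sum_{\ell=1}^M\big(\|V_\ell\mathbf v_t'\|^2+\|V'_\ell\mathbf v_t'\|^2\big)\le\frac2\mu\le1 .$$
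By Jensen's inequality, $|\mathbb E\tilde f-\operatorname{corr}(V,V')|\le\sqrt\eta=o(1)$.

**Variance:** Let $\nu$ be a median of $f$ on $\{\pm1\}^{d'}$. Let $\Delta_+(\boldsymbol\omega)$ and $\Delta_-(\boldsymbol\omega)$ be the Hamming distances from $\boldsymbol\omega$ to $\{f\ge\nu\}$ and to $\{f\le\nu\}$. The Lipschitz bound gives $(f-\nu)^2\le4\Gamma^2(\Delta_++\Delta_-)$.

Each $\Delta_\pm$ has variance at most $d/4$ by the Efron–Stein inequality, and vanishes with probability at least $\frac12$. Hence $\mathbb E\Delta_\pm\le\sqrt d$, and
$$\operatorname{Var}f\le8\Gamma^2\sqrt d=O(k^4/\sqrt d)=O(d^{-3/10}).$$
Since $\mathbb Ef=\operatorname{corr}(V,V')+o(1)$, Chebyshev's inequality finishes the proof. ∎

### 3.3 From tables to classifiers

**Lemma 6.** *For a suitable constant $C$ there are networks $\Phi_{V,V'}\in\mathcal F(d,L,Ck^6/\sqrt d)$ with values in $[0,1]$ and $\Phi_{V,V'}(\mathbf x)=1$. The front is a continuous function of $V$ alone, and the back is a continuous function of $V'$ alone. Moreover:*

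1. *If $\operatorname{corr}(V,V')\ge\frac12$, then $D(\mathbf 0,\Phi_{V,V'})\le d^{-1/4}$.*
2. *If $\operatorname{corr}(V,V')\le\frac18$, then $D(\mathbf s,\Phi_{V,V'})\ge\frac12-d^{-1/4}$ whenever $\|\mathbf s\|_1\le(1-k^{-6})d$.*

*Proof.* Define $\gamma=\Theta(k^{-4})$ and $\alpha=\Theta(k^4)$ by
$$2\Gamma\sqrt{3C_{\mathcal V}\gamma d}=\tfrac1{64},\qquad \alpha=32\,C_{\mathcal V}\Gamma^2d .$$
For $\mathbf y\in\mathbb R^d$ let
$$\bar y_i=\gamma^{-1}\operatorname{clip}_\gamma\big(y_i-\tfrac12\big)\ \ (i\in[d']),\qquad \theta=\varrho\Big(\frac2d\sum_{i=1}^d\big(y_i-\tfrac12\big)\Big),\qquad F=f(\bar{\mathbf y})-\alpha\theta,$$
and set
$$\Phi_{V,V'}(\mathbf y)=\min\Big\{1,\ \varrho(8F-2)+\varrho\big(1-2k^6(1-\theta)\big)\Big\}.\tag{5}$$
The statistic $\theta$ measures the rate of the mask. At $\mathbf x$ we have $\theta=1$, so the second summand forces the value $1$. It plays the role of the long conjunction in the reduction of [1].

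**Realisation:** Three layers compute $(\bar{\mathbf y},\bar{\mathbf y},\mathbf 0)+\sqrt{2d}\,\mathbf 1$ and the non-negative number $\sqrt d\,\theta/(2\gamma)$. The first two perform the clipping and compute $\sqrt d\,\theta/2$. The third copies and divides by $\gamma$. Their norms are at most $\sqrt2$, $1$ and $\sqrt2/\gamma$.

By Lemma 4 with $R=\sqrt{2d}$, each pass takes $3M$ layers of norm one, and the extra number is carried along unchanged. The width is at most $2d'+2q+1\le6d$. Four more layers follow:

- One computes $\varrho(\mathbf u')$ and $\varrho(-\mathbf u')$ and keeps the extra number. Its norm is $\sqrt2$.
- One computes the two summands in (5). Its norm is $O\big(\Gamma+(\alpha+k^6)\gamma/\sqrt d\big)=O(k^2/\sqrt d)$.
- Two apply $\min\{1,z\}=1-\varrho(1-z)$ to their sum. Their norms are $\sqrt2$ and $1$.

The first $3M+3$ layers depend only on $V$, and the last $3M+4$ only on $V'$. As $6M+7\le L$, we can insert identity layers between the passes so that these groups lie in the front and in the back. Zero neurons fill up the width.

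The norm bounds $K_1,\dots,K_L$ of the layers do not depend on the tables, and their product is $O(k^6/\sqrt d)$. For $\ell<L$ divide $W_\ell$ by $K_\ell$ and $\mathbf b_\ell$ by $K_1\cdots K_\ell$, and multiply $W_L$ by $K_1\cdots K_{L-1}$. This preserves the function and gives a network in the required class.

**Effect of a mask:** Fix $\mathbf s$, let $\bar s=\|\mathbf s\|_1/d$, and let $\mathbf y$ be the obfuscation. The vector with entries $\omega_i=\operatorname{sign}(n_i-\frac12)$, $i\in[d']$, is uniform on $\{\pm1\}^{d'}$. We have
$$y_i-\tfrac12=\tfrac{s_i}2+(1-s_i)\big(n_i-\tfrac12\big).$$
If $s_i\le\frac12$ and $|n_i-\frac12|>2\gamma+s_i$, then $\bar y_i=\omega_i$. Hence $\mathbb P(\bar y_i\ne\omega_i)\le C_{\mathcal V}(2\gamma+s_i)$, and for $s_i>\frac12$ this bound is trivial.

The number $N$ of indices with $\bar y_i\neq\omega_i$ is a sum of independent indicators, so its variance is at most $d$. The argument of $\varrho$ in the definition of $\theta$ has mean $\bar s\ge0$ and variance at most $4/d$. By Chebyshev's inequality and Lemma 5, the three bounds
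$$N\le C_{\mathcal V}(3\gamma+\bar s)\,d,\qquad |\theta-\bar s|\le\tfrac12k^{-6},\qquad |f(\boldsymbol\omega)-\operatorname{corr}(V,V')|\le\tfrac1{64}\tag{6}$$
hold except with probability $O(k^{12}/d+d^{-3/10})\le d^{-1/4}$. When they hold, $\alpha|\theta-\bar s|\le\frac1{32}$ for large $d$, and
$$|f(\bar{\mathbf y})-f(\boldsymbol\omega)|\le2\Gamma\sqrt N\le\tfrac1{64}+2\sqrt{\alpha\bar s/32}.\tag{7}$$

**High correlation:** For $\mathbf s=\mathbf 0$, (6) and (7) give $F\ge\frac12-\frac1{64}-\frac1{64}-\frac1{32}>\frac38$. Thus $\Phi_{V,V'}(\mathbf y)=1$, which proves the first claim.

**Low correlation:** Since $2\sqrt{\alpha\bar s/32}\le\frac1{32}+\alpha\bar s$, (6) and (7) give
$$F\le\tfrac18+\tfrac1{64}+\tfrac1{64}+\tfrac1{32}+\alpha(\bar s-\theta)<\tfrac14 .$$
If $\bar s\le1-k^{-6}$, we also have $1-\theta\ge\frac12k^{-6}$. Both summands in (5) then vanish, which proves the second claim. ∎

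### 3.4 Indistinguishability

It remains to confuse the scheme. In the binary case we use the fooling set argument for equality [11]. In the continuous case we use the Borsuk–Ulam theorem, as in the theory of nonlinear widths [14]. It states that a continuous map from a sphere of dimension at least $p$ to $\mathbb R^p$ takes the same value at two antipodal points.

**Lemma 7.** *Let $p\le Mq^2/256$. Let $\Psi$ be a continuous map from tables to $\mathbb R^p$, or any map from tables to $\{0,1\}^p$. Then there are tables with*
$$\Psi(V)=\Psi(V'),\qquad \operatorname{corr}(V,V)\ge\tfrac12,\qquad \operatorname{corr}(V,V')\le\tfrac18 .$$

*Proof.* **Continuous case:** In $(\mathbb R^{q\times q})^M$, the tuples with prescribed ranks $q_1,\dots,q_M$ form a cone, which is a smooth manifold of codimension $\sum_\ell(q-q_\ell)^2$. If $\sum_\ell q_\ell<Mq/2$, this codimension exceeds $Mq^2/4$ by the Cauchy–Schwarz inequality.

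A generic linear subspace whose dimension is at most the codimension of such a cone contains no non-zero point of it. There are finitely many cones. So there is a subspace $E$ of dimension $\lfloor Mq^2/4\rfloor\ge p+1$ in which every non-zero tuple has total rank at least $Mq/2$.

By compactness there is a $\delta>0$ such that every tuple $X$ on the unit sphere of $E$ has, in total, at least $Mq/2$ singular values of size at least $\delta$. Define
$$V_\ell(X)=X_\ell\,\varphi(X_\ell^\top X_\ell),\qquad \varphi(z)=1/\max\{\delta,\sqrt z\},$$
where $\varphi$ acts on the eigenvalues. This replaces each singular value $z$ by $\min\{1,z/\delta\}$. Hence $V(X)$ is a table, it is continuous and odd in $X$, and $\operatorname{corr}(V(X),V(X))\ge\frac12$. The Borsuk–Ulam theorem gives an $X$ with $\Psi(V(X))=\Psi(-V(X))$. Take $V=V(X)$ and $V'=-V$.

**Binary case:** Let $O$ be a Haar-distributed orthogonal $q\times q$ matrix. The moment $\mathbb E[(\operatorname{tr}O)^j]$ is the dimension of the space of invariant tensors of order $j$. By the first fundamental theorem for the orthogonal group [15], this space is zero for odd $j$ and is spanned by the $(j-1)!!$ pairings for even $j$. Therefore $\mathbb E[e^{z\operatorname{tr}O}]\le e^{z^2/2}$ for all real $z$.

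Draw $2^p+1$ tables whose matrices are independent and Haar-distributed. Each has correlation $1$ with itself. By the Chernoff bound, a given pair has correlation above $\frac18$ with probability at most $e^{-Mq^2/128}$. There are at most $4^p$ pairs and $4^pe^{-Mq^2/128}<1$, so for some outcome no pair does. Two of these tables have the same value of $\Psi$. ∎

We can now combine the three steps.

*Proof of Theorem 2.* By (1), the cost satisfies $p\le Ld^2/20000\le Mq^2/256$. Let $\Psi(V)$ be the sequence of messages that the scheme sends on $\Phi_{V,V}$. For a continuous scheme, $\Psi$ is continuous by Lemma 6. Choose $V,V'$ as in Lemma 7.

The scheme sends the same messages on $\Phi_{V,V'}$ and on $\Phi_{V',V}$. Indeed, suppose the messages so far agree with $\Psi(V)=\Psi(V')$. The next sender then has the same parameters and history as in one of the runs on $\Phi_{V,V}$ and $\Phi_{V',V'}$, so the next message agrees as well.

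Set $\Phi_+=\Phi_{V,V}$. Let $\Phi_-=\Phi_{V,V'}$ if the front produces the output, and $\Phi_-=\Phi_{V',V}$ otherwise. The party producing the output has the same parameters and messages for both networks, so the outputs coincide. Since $\operatorname{corr}$ is symmetric, Lemma 6 gives both distortion bounds. ∎

## 4 Optimality of the parameters

The following upper bounds limit how far Theorem 2 can be strengthened.

**Proposition 8.** *Let $\mathcal V$ be admissible and consider the class $\mathcal F(d,L,K)$.*

1. *A continuous scheme of cost at most $21Ld^2$ determines $D(\mathbf s,\Phi)$ exactly for all masks.*
2. *Every mask satisfies $D(\mathbf s,\Phi)\le K^2\|\mathbf 1-\mathbf s\|^2$.*
3. *Let $\mathcal V=\mathcal N(\frac12\mathbf 1,\sigma^2I)$ with $\sigma\le1$, and fix a mask $\mathbf s$ and an integer $j\ge0$. A continuous scheme of cost at most $12d(d+1)^j$ computes an estimate $\widehat D$ with*
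$$\Big|\sqrt{2\widehat D}-\sqrt{2D(\mathbf s,\Phi)}\Big|\le K\sqrt{\frac d{j+1}} .$$

*Proof.* For the first claim, the front sends all of its at most $\frac L2(36d^2+6d)$ parameters.

The second claim holds because $\Phi$ is $K$-Lipschitz and $\mathbb E[(x_i-y_i)^2]\le\frac54(1-s_i)^2$.

For the third claim, write the activations at the middle layer as $\mathbf h(\mathbf z)$, where $\mathbf n=\frac12\mathbf 1+\sigma\mathbf z$ and $\mathbf z$ is standard Gaussian. The map $\mathbf h$ is $1$-Lipschitz, so its Jacobian has squared Frobenius norm at most $d$. The expectation of this squared norm equals $\sum_i i\,\mathbb E\|\mathbf h_i\|^2$, where $\mathbf h_i$ is the Hermite component of degree $i$. The truncation to degree at most $j$ therefore satisfies
$$\mathbb E\|\mathbf h-\mathbf h_{\le j}\|^2\le\frac d{j+1}.$$

The front sends the $6d\binom{d+j}j$ coefficients of $\mathbf h_{\le j}$ and the $6d$ activations of $\mathbf x$. The coefficients are continuous in its parameters by dominated convergence. The back evaluates the distortion with $\mathbf h_{\le j}$ in place of $\mathbf h$. As the back is $K$-Lipschitz, the triangle inequality in $L^2$ gives the bound. ∎

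**Cost.** By the first claim, $Ld^2$ is the correct order for continuous schemes. Below a small multiple of it, they can confuse distortion near $0$ with distortion near $\frac12$. At a larger multiple they are exact.

**Rate.** For $K=Ck^6/\sqrt d$, the second claim shows that the constant mask with entries $1-\sqrt\epsilon/(Ck^6)$ has distortion at most $\epsilon$. At this norm, the deficit $k^{-6}d$ in Theorem 2 is thus optimal up to a constant factor.

**Norm.** If $K\le\sqrt{\epsilon/d}$, the empty mask always has distortion at most $\epsilon$, so the power of $d$ in $K$ is optimal. Some logarithmic dependence on the depth is also necessary. Apply the third claim with $\mathbf s=\mathbf 0$ and $j=\lfloor\log L/\log(d+1)\rfloor$. The cost is at most $12dL$, and the error is at most $\frac13$ whenever
$$K\le\frac13\sqrt{\frac{\log L}{d\,\log(d+1)}} .$$
For such $K$, Gaussian noise and large $d$, the conclusion of Theorem 2 is false. We do not know the optimal power of $\log L$ between $\frac12$ and $6$.

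**Determinism.** For a classifier with values in $[0,1]$, sampling estimates the distortion of a given mask to within $\epsilon$, with constant success probability, from $O(\epsilon^{-2})$ forward passes. This moves only $O(d\epsilon^{-2})$ numbers across the middle layer, at any depth. The restriction to deterministic schemes therefore cannot be dropped.

## 5 Conclusion

We determined, up to a constant factor, how much a continuous deterministic method must propagate to approximate rate-distortion explanations in the worst case, and proved the same lower bound for bits. For admissible noise, large $d$, width $6d$ and depth between $13$ and $\exp(d^{1/20})$, the answer is the size of the network. This remains true when the product of the spectral norms is within a factor $O(\log^6(dL))$ of the value at which the problem becomes trivial.

Our networks are adversarial and the bounds are asymptotic, so they do not contradict the experiments in [1] or the results for random networks in [5]. They show that an accuracy guarantee for a compact filter needs either randomness, as in the sampling-based variant [16], or an assumption on the network beyond these norm bounds.
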